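# Extrapolation Horizons for Relational Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational logistic regression (RLR) is meant to be learned on some populations and used on larger ones, but learned weights are never exact. We ask up to which population size a network of RLR aggregators stays correct, with probability at least 2/3 on every input, when each weight may independently be off by $\delta$. We call this size the horizon. For majority, a single RLR has horizon $O(1/\delta)$. We show that with hidden relations, and equality in formulae, every aggregator in uniform $\mathrm{TC}^0$ has a network with horizon $\Omega(\delta^{-2}\ln(1/\delta))$. This is optimal for every aggregator that, like majority, is true and false on constant fractions of its inputs. We then characterize the uniform $\mathrm{TC}^0$ aggregators of a unary categorical parent whose horizon can be infinite. Majority is not among them, but the non-polynomial threshold $2^{n_T}>n_F$ is. Finally, we show that Markov logic networks with hidden relations achieve an infinite horizon for every polynomial-time aggregator.

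## Introduction

A relational probabilistic model attaches weights to formulae, so one set of weights makes predictions for populations of every size. Kazemi et al. (2014) introduced relational logistic regression so that the way a decision threshold moves with the population could be learned from data, instead of being fixed by an arbitrary encoding of *True* and *False*. One of their aims was to apply a model at population sizes other than those at which it was learned.

A learned weight carries an error, and RLR multiplies this error by a count that grows with the population. This raises three questions:

- How large can the population become before an error of $\delta$ in the weights changes a decision?
- Can hidden relations postpone this point, and by how much?
- For which aggregators can it be postponed forever?

We first show that a network can use its own randomness to calibrate its weights. One fixed network then stays correct up to populations of size $\delta^{-2}\ln(1/\delta)$, for any given aggregator in uniform $\mathrm{TC}^0$. This class includes all polynomial decision thresholds with integer coefficients. For aggregators that are true and false on constant fractions of their inputs, no fixed network does better by more than a constant factor, whatever its depth and arity (Proposition 6).

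We then determine which uniform $\mathrm{TC}^0$ aggregators of a unary categorical parent tolerate a fixed error at all population sizes (Proposition 8). The linear and quadratic thresholds $n_T>n_F$ and $n_T^2>n_F$ do not. The threshold $2^{n_T}>n_F$, which Kazemi et al. give as one that a single RLR cannot represent, does.

Population dependence has been studied through the behaviour of fixed models (Poole et al. 2014), projectivity (Jaeger and Schulte 2018) and rescaled weights (Weitkämper 2021). The closest results to ours concern two extremes. When parameters are fixed and avoid critical values, counting adds nothing asymptotically on random structures (Keisler and Lotfallah 2009; Koponen 2020), and related zero-one laws hold for graph neural networks (Adam-Day, Iliant, and Ceylan 2023). When counts can be compared exactly, arithmetic is definable in random graphs (Haber et al. 2025), and randomly initialized graph neural networks reach $\mathrm{TC}^0$ (Grohe 2023). Our bounds locate the transition between these extremes for RLR networks. We know of no earlier matching bounds of this kind.

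We assume one population, Boolean hidden and output variables, and formulae that may use equality. Each weighted formula has its own weight, so exact ties between different weights are not available. Our constructions show what can be represented. Their constants are large, and we do not claim that a training algorithm finds them.

## Background

### Relational Logistic Regression

The population has $n\ge1$ individuals, and we write $\lambda=\ln(n+2)>1$. A **formula** is a Boolean combination of atoms and equalities, without constants. We say "first-order formula" when quantifiers are allowed.

A **weighted parent formula (WPF)** for a predicate $H(\bar x)$ is a triple $\langle L_j,F_j,w_j\rangle$. Here $L_j$ is a set of logical variables disjoint from $\bar x$, $F_j$ is a formula in $\bar x$ and $L_j$, and $w_j$ is a real weight. Let $N_j(\bar a)$ count the assignments to $L_j$ that satisfy $F_j$ when $\bar x=\bar a$. RLR (Kazemi et al. 2014) sets

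$$P(H(\bar a)\mid \text{parents})=\operatorname{sigmoid}\Big(\sum_j w_jN_j(\bar a)\Big).$$

The sum is the **logit**. A variable of $L_j$ that does not occur in $F_j$ is **idle**; it multiplies the count by $n$.

A **network** is a sequence of predicates $H_1,\dots,H_D$, each defined by RLR from the input predicates and the earlier ones. The last, $Q$, has no arguments, and the others are **hidden**. Its $r$ weights form a vector $w$. We use $k\ge1$ for a bound on all arities and on the number of variables in each WPF, including the child's arguments. An **input** $\Pi$ assigns values to all ground input atoms. For a unary Boolean input, $n_T$ and $n_F$ count its true and false atoms.

### Counting Aggregators

An **aggregator** is a Boolean function $f(\Pi)$ that is invariant under renaming individuals. Extend first-order logic by a linear order and the quantifier "for more than half of the pairs $(x_1,x_2)$". We call $f$ a **counting aggregator** if a sentence of this logic defines it under every ordering of the population. These are exactly the aggregators in DLOGTIME-uniform $\mathrm{TC}^0$, the class of uniform constant-depth, polynomial-size threshold circuits (Barrington, Immerman, and Straubing 1990). Examples are integer polynomial thresholds of counts, parity, and $2^{n_T}>n_F$.

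### Probability Bounds

An average of $g$ independent $[0,1]$ variables exceeds its mean by $t$ with probability at most $e^{-2gt^2}$, and likewise for falling below it (Hoeffding 1963). By Chernoff's bound, a binomial variable with mean $\mu$ deviates by more than $\varepsilon\mu$ with probability at most $2e^{-\varepsilon^2\mu/3}$, for $\varepsilon\le1$. For integers $0\le j\le a$,

$$P(\mathrm{Bin}(a,p)=j)\ge\frac1{a+1}\exp\Big(-\frac{(j-pa)^2}{ap(1-p)}\Big).\tag{1}$$

This is the lower bound from the method of types (Cover and Thomas 2006), with the Kullback–Leibler divergence bounded by the $\chi^2$ divergence.

## Extrapolation Horizons

**Example 1.** The logit $2n_T-2n_F-1$ represents majority. If the first weight is $2+\delta$, a tied input with $n_T=n_F=t$ has logit $\delta t-1$. Its decision is wrong once $t>1/\delta$.

**Definition 1.** Weights $w$ are **correct** on $\Pi$ if $P_w(Q=f(\Pi)\mid\Pi)\ge2/3$. Fix a network and central weights $w^*$. The **$\delta$-cube** is $\{w:\|w-w^*\|_\infty\le\delta\}$. The **horizon** $h(\delta)$ is the supremum of the integers $N$ such that every $w$ in the $\delta$-cube is correct on every input with at most $N$ individuals.

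We take $0<\delta\le1/3$. Neither the network nor $w^*$ may depend on $\delta$.

We begin with a single RLR, that is, a network with no hidden predicates. In an input with $n\ge2$, call an individual **pivotal** if deleting it changes $f$.

**Proposition 1.**
*(a) For a single RLR with $\|w^*\|_\infty\le\beta$, every input of size at most $h(\delta)$ has at most $k\beta/\delta$ pivotal individuals.*
*(b) An aggregator has a single RLR with $h(\delta)=\infty$ for some $\delta$ if and only if it is a Boolean combination of existential first-order sentences.*

*Proof.* (a) Let $N=\sum_jN_j$. Correctness throughout the cube gives $|\sum_jw^*_jN_j|>\delta N$, so $N\ge1$ and $\delta<\beta$. Deleting an individual that occurs in $t$ of the counted assignments changes the logit by at most $\beta t$. A pivotal individual therefore has $t>\delta N/\beta$. The numbers $t$ sum to at most $kN$, which proves (a). A pivotal deletion also multiplies $N$ by at most $1-\delta/\beta$.

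(b) Suppose $h(\delta)=\infty$. A *chain of length $j$* consists of nonempty subpopulations $X_0\subset\dots\subset X_j$ on which $f$ alternates, starting with *True*. Consider an input that is minimal among those containing such a chain. Each individual is pivotal in some $X_i$ or is the only member of $X_0$, since otherwise it could be deleted throughout. The size is thus at most $n_j=(j+1)k\beta/\delta+1$.

Passing from $X_j$ to $X_0$ one individual at a time, through the sets of the chain, involves at least $j$ pivotal deletions. Hence $1\le(1-\delta/\beta)^j\,r\,n_j^k$, which bounds $j$. Containing a chain of length $j$ is an existential property, because its minimal inputs have bounded size. Finally, $f$ is true exactly when a chain exists and the longest one has even length.

Conversely, let $f$ be determined by $t$ existential sentences. For each subset $I$ of them, use a WPF that counts simultaneous witnesses on disjoint variables. Give it a weight of magnitude $K^{|I|+1}$, where $K=2^{t+3}$, with the sign that $f$ requires when exactly the sentences in $I$ hold. If $I$ is the set of true sentences, only its subsets have nonzero counts, and none has a larger count than $I$. Throughout the cube, the term for $I$ outweighs the others by at least 5. □

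Chen et al. (2022) showed that such Boolean combinations are determined by finitely many homomorphism counts, which is close to the last paragraph of this proof.

## Calibrating with Hidden Relations

Our constructions use a scale $M\ge3$, which is chosen last.

A **coin** is a predicate whose only WPF is $\langle\{\},\mathit{True},w\rangle$. Its central weight is 0 unless stated otherwise. Its atoms are then independent with a common probability $p$, where $|p-\frac12|\le\delta/4$, so $0.4\le p\le0.6$.

Every other predicate is a **gate**. A run of the network is **clean** if each ground gate whose logit has magnitude at least $Mn/8$ takes the value given by its sign. A run fails to be clean with probability at most $Dn^ke^{-Mn/8}$. For large $M$ this is below $1/20$ for all $n$.

With $z$ idle, the WPFs

$$\langle\{z,y\},F,2M\rangle,\qquad\langle\{z\},\mathit{True},-M\rangle$$

compute $\exists y\,F$ in every clean run, throughout the cube. We may therefore use first-order formulae over earlier predicates freely.

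"With high probability" means with probability tending to 1 as $n\to\infty$, uniformly over the inputs and weights under discussion and over $M\ge3$.

### Exact Comparisons from Inexact Weights

**Example 2.** A balance with unequal arms cannot compare two objects placed on opposite pans. It can compare them if each is placed in turn on the same pan and weighed against a graded set of references. RLR permits this classical method of weighing by substitution, because all groundings of a predicate share the same weights, and hence the same errors.

A linear order supplies the references. We will also need to order groups of nearly equal size.

**Definition 2.** A **frame** is a set $\Delta$ of individuals divided into $\ell\ge6$ linearly ordered classes, together with an input whose individuals are these classes. For some $\mu\ge1$, every class must have size within a factor $1\pm\varepsilon$ of $\mu$, where $\varepsilon=1/(100\ell^3)$.

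**Proposition 2.** *Let $f$ be a counting aggregator. Suppose predicates with parameters $\bar c$ describe a candidate frame. We can add gates that, in every clean run and throughout the $1/3$-cube, compute $f$ on the classes for every $\bar c$ that gives a frame.*

*Proof.* We translate the sentence defining $f$ by induction, carrying $\bar c$ as extra arguments. Quantifiers are restricted to $\Delta$, and equality means membership of the same class. Only the majority quantifier needs a construction.

Suppose $\varphi(\bar a,x_1,x_2)$ has been translated. Let $N_1$ and $N_0$ count the pairs of classes that satisfy and falsify it. Add a gate $G(\bar a,e,e',\bar u)$, where $\bar u$ is a triple. It has two WPFs over $\{z,x_1,x_2,x_3\}$, with $z$ idle:

- weight $4M$ for "$x_1,x_2\in\Delta$, $x_3$ is in the lowest class, and $\varphi(\bar a,x_1,x_2)\leftrightarrow e=e'$";
- weight $-M$ for "$\bar x\in\Delta^3$, and its triple of classes is lexicographically below that of $\bar u$".

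For $\bar u\in\Delta^3$, let $\kappa\in\{0,\dots,\ell^3-1\}$ be the rank of its triple of classes. Put $b=1$ if $e=e'$, and $b=0$ otherwise. The actual weights are $\rho v$ and $-v$, with $v\ge M/2$ and $3\le\rho\le5$. Since $\rho N_b\le5\ell^2\le\ell^3-1$, the logit is

$$nv\mu^3(\rho N_b-\kappa+\theta),\qquad|\theta|\le4\varepsilon(\rho N_b+\kappa)<\tfrac14.$$

Whenever $|\rho N_b-\kappa|\ge\frac12$, a clean run therefore makes $G$ true exactly when $\kappa<\rho N_b$.

Say that $\bar u\in\Delta^3$ *separates* if $G(\bar a,e,e,\bar u)\wedge\neg G(\bar a,e,e',\bar u)$ for some $e\ne e'$. If $N_1>N_0$, every rank in $[\rho N_0+\frac12,\rho N_1-\frac12]$ separates, and there are at least two such ranks. If $N_1\le N_0$, a separating rank lies in $(\rho N_0-\frac12,\rho N_1+\frac12)$, which contains at most one integer. So $N_1>N_0$ exactly when two triples of different rank separate. This is a first-order condition. □

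### Ordering the Population

An exchangeable population comes with no order, so the network has to create one. Eickmeyer and Grohe (2011) use random relations for this purpose. We also use the idea that one random vertex can encode a relation on a very small set (Shelah and Spencer 1988).

**Proposition 3.** *Let $C\ge3$ be an integer and $Y(\bar c,x)$ a predicate. There is a first-order formula with parameters, over $Y$ and three new coins, with the following property. Whenever some set $Y(\bar c,\cdot)$ has between $\lfloor\lambda^{1/C}\rfloor$ and $C\lambda$ members, then with high probability over the new coins the formula linearly orders the population for some value of its parameters.*

*Proof.* Fix a subset $B$ of that set, of size $b=\lfloor\lambda^{1/C}\rfloor$.

The first coin, $A(y,x)$, has central probability $1/(8C)$. Its actual probability $p$ lies in $[1/(16C),1/(4C)]$. For each $y$, the set $\{x:Y(\bar c,x)\wedge A(y,x)\}$ equals $B$ with probability at least

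$$p^b(1-p)^{C\lambda}\ge p^be^{-\lambda/2}=n^{-1/2-o(1)}.$$

These $n$ events are independent, so with high probability one occurs.

The second coin is $O(y',x,x')$. For each $y'$, it agrees on $B$ with a given linear order with probability at least $0.4^{b^2}=n^{-o(1)}$. With high probability some $y'$ orders $B$.

The third coin, $I(x,\bar v)$, gives each individual $x$ a name with one bit for each $\bar v\in B^{C+1}$. Two individuals share a name with probability at most $0.52^{b^{C+1}}=n^{-\omega(1)}$. With high probability all names differ. Comparing them lexicographically, using the order on $B$, is a first-order operation. □

It remains to find a small set. Haber et al. (2025) obtain small sets in random graphs by testing degrees for exact equality. We have only an inexact comparison, and compensate for it with a randomly fluctuating reference.

**Proposition 4.** *Let $f$ be a counting aggregator, $\psi(\bar c,y)$ a first-order formula over the input, and $C\ge100$ an integer. There are a network and weights $w^*$ with the following property. If some set $\psi(\bar c,\cdot)$ in $\Pi$ has size $a\ge\lfloor\lambda^{1/C}\rfloor$, then the whole $\delta$-cube is correct on $\Pi$ for*

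$$\delta\le\min\big(1/3,\sqrt{\lambda/a}\,\big).$$

*Proof.* If $a\le C\lambda$, Proposition 3 applies to $\psi$ itself. Suppose $a>C\lambda$ and put $\sigma=\sqrt{a\lambda}$. Then $10<\sigma<a/10$ and $\delta a\le\sigma$.

Add coins $X(u,y)$ and $X'(\bar z,y)$, with probabilities $p$ and $p'$, where $\bar z$ has length 40. Let $\deg(u)$ and $\deg'(\bar z)$ count their true atoms with $y$ in $\psi(\bar c,\cdot)$. These are independent binomial variables. Add a gate $Y(\bar c,\bar z,u)$ with logit

$$n\,\big(v\deg(u)-v'\deg'(\bar z)\big),$$

where $v$ and $v'$ both have central value $M$.

We first find a threshold that selects few individuals. Let $\Psi(j)=P(\mathrm{Bin}(a,p)\ge j)$, and let $t$ be the largest integer with $n\Psi(t)\ge\sqrt\lambda$. For large $n$, Hoeffding's bound gives $|t-pa|\le\sigma$, so $0.3a\le t\le0.7a$. For $0\le j\le3a/4-1$, the probability of $j+1$ is at least $2/9$ of the probability of $j$, so $\Psi(j)\le6\Psi(j+1)$. Consequently

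$$\sqrt\lambda/36\le n\Psi(t+2)\le n\Psi(t-2)\le216\sqrt\lambda.$$

By Chernoff's bound, with high probability both $\{u:\deg(u)\ge t+2\}$ and $\{u:\deg(u)\ge t-2\}$ have between $\lambda^{1/3}$ and $\lambda$ members.

We next show that some $\bar z$ produces this threshold. Let $j$ be the integer nearest to $tv/v'$. Since $|v/v'-1|\le\delta$ and $|p-p'|\le\delta/2$,

$$|j-p'a|\le\tfrac12+\delta t+\sigma+\delta a/2\le3\sigma.$$

In particular $0\le j\le a$. By Eq. (1), each $\bar z$ has $\deg'(\bar z)=j$ with probability at least $(n+2)^{-39}$. With high probability one of the $n^{40}$ tuples does. For that tuple the logit is $nv(\deg(u)-jv'/v)$, where $|jv'/v-t|\le1$. In a clean run, $Y(\bar c,\bar z,\cdot)$ lies between the two sets above, so Proposition 3 applies to it.

The network contains the candidate orders obtained from both $\psi$ and $Y$. Each candidate that is a linear order gives a frame with singleton classes, on which Proposition 2 computes $f(\Pi)$. For $n>n_0$, let $Q$ say that some candidate is a linear order and yields *True*. Choose $n_0\ge6$ so that, for $n>n_0$, the high-probability events fail with total probability at most $1/20$. The finitely many inputs with $n\le n_0$ are handled by a first-order sentence. Finally choose $M$. The error probability is at most $1/10$. □

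**Example 3.** Take $\psi(c,y)=\mathit{Friend}(y,c)$. Consider the inputs in which at least one person has between $\lfloor\lambda^{1/C}\rfloor$ and $C\lambda$ friends. On all these inputs, every counting aggregator tolerates the fixed error $\delta=C^{-1/2}$. One circle of friends of logarithmic size suffices to calibrate the whole population.

## Limits on Calibration

In this section the input is one unary categorical parent $R(x)$ with values $1,\dots,d$. Several unary parents can be merged into one. An input is described by its vector of counts $\nu$, and $\nu+e_i$ has one more individual with value $i$.

Fix a nonempty set $\Lambda$ of values, called **large**. Let $S$ contain the individuals with other values, and put $s=|S|$ and $m=\min_{i\in\Lambda}\nu_i$.

**Definition 3.** The **type** of an atom $H(\bar a)$ records the input and the predicates before $H$, restricted to $S\cup\bar a$. Members of $S$ are named, and other individuals are identified only by their positions in $\bar a$. A **local model** generates the predicates in order, drawing each atom independently with a probability determined by its type.

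In a local model, $Q$ depends only on atoms within $S$. Its probability does not depend on the large counts.

**Definition 4.** A set of weights is **$\varepsilon$-thin** if it is covered by Borel sets $Z_1,\dots,Z_r$, where $Z_j$ meets every line parallel to the $j$th axis in length at most $\varepsilon$.

Such a set occupies at most a fraction $r\varepsilon/(2\delta)$ of any $\delta$-cube.

The next proof follows the quantifier elimination of Keisler and Lotfallah (2009) and Koponen (2020). It also bounds the set of exceptional weights at each finite size, and allows $S$ to grow.

**Proposition 5.** *For every network and every $\beta\ge1$ there is a constant $C$ with the following property. For all $\nu$ and $\Lambda$ with $m\ge1$, there is an $\varepsilon$-thin set $Z$, where*

$$\varepsilon=2^{(s+2)^C}\sqrt{\lambda/m},$$

*such that each $w\in[-\beta,\beta]^r\setminus Z$ has one local model within total variation distance $1/(10(n+2))$ of the network, both on $\nu$ and on every $\nu+e_i$ with $i\in\Lambda$.*

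*Proof.* Consider WPF $j$ of an atom $H(\bar a)$ of type $\tau$. Let $\iota_j(\tau)$ count its satisfying assignments that stay inside $S\cup\bar a$. Every other assignment has a *pattern* $\pi$. The pattern records which variables take which members of $S\cup\bar a$, which of the remaining variables are equal, and the $R$-values of these new individuals.

Choose $c$ so that, for all $s$, $E=2^{(s+2)^c}$ exceeds both the number of triples $(j,\tau,\pi)$ and

$$\big(1+e^{r\beta(s+k)^k}\big)^{D(s+k)^k}.\tag{2}$$

This is possible because both have logarithms bounded by polynomials in $s$. Increasing $c$ makes $E$ exceed any given constant, which we use without further comment.

Put $\eta=\sqrt{\lambda/m}$. We construct an $E^6\eta$-thin set, so $C=c+3$ suffices. If $E^6\eta\ge2\beta$, the whole box is thin. We may therefore assume $\eta\le E^{-5}$, which gives $m\ge\max(\lambda,4k)$.

*The local model.* We define its rules in the order of the predicates. Given $\tau$ and $\pi$, add the new individuals and generate their atoms for the earlier predicates by the rules already defined. Let $p_{j,\pi}(\tau)$ be the probability that $F_j$ then holds. Let $c_\pi$ be the number of assignments with pattern $\pi$ in $\nu$. Put

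$$\mu_j(\tau)=\sum_\pi c_\pi\,p_{j,\pi}(\tau),\qquad\mu(\tau)=\sum_j\mu_j(\tau),$$

where $j$ ranges over the WPFs of $H$. If $\mu(\tau)=0$, the atom has probability $\operatorname{sigmoid}(\sum_jw_j\iota_j(\tau))$. Otherwise it is deterministic, and is true exactly when $\sum_jw_j\mu_j(\tau)>0$.

Each $p_{j,\pi}$ involves at most $D(s+k)^k$ atoms. Each of these is deterministic or has a logit of magnitude at most $r\beta(s+k)^k$. By (2), $p_{j,\pi}$ is either 0 or at least $1/E$.

Each $c_\pi$ is a product of between 1 and $k$ factors $\nu_i-t$, with $i\in\Lambda$ and $0\le t<k$. Hence $\mu(\tau)$ is either 0 or at least $m/(2E)$. Passing to $\nu+e_i$ multiplies $c_\pi$ by a factor between 1 and $1+4k/m$.

*The thin set.* Let $Z$ contain the weights in the box for which some type has

$$\Big|\sum_jw_j\mu_j(\tau)\Big|<E^4\eta\,\mu(\tau).\tag{3}$$

Put $w$ in $Z_j$ if (3) holds for a type at which $\mu_j(\tau)$ is largest. The numbers $\mu_j(\tau)$ depend only on the weights of earlier predicates. When the other weights are fixed, each type therefore confines $w_j$ to an interval of length at most $2rE^4\eta$. There are at most $E$ types, so $Z$ is $E^6\eta$-thin.

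*Concentration.* Run the local model on $\nu$ or $\nu+e_i$, and condition on the type of $H(\bar a)$. The atoms inside $S\cup\bar a$ depend on no other atoms. So an assignment with pattern $\pi$ satisfies $F_j$ with probability $p_{j,\pi}(\tau)$, and assignments with disjoint sets of new individuals do so independently.

Fix $g=\lfloor(m-k)/k\rfloor\ge m/(2k)$ such disjoint assignments. Average their satisfying fraction over all permutations that preserve $R$ and fix $S\cup\bar a$ pointwise. The result is the satisfying fraction among all assignments with pattern $\pi$. By convexity, its moment generating function is bounded by that of an average of $g$ independent trials, as in Hoeffding's (1963) argument for U-statistics. It therefore differs from $p_{j,\pi}(\tau)$ by more than $E\eta$ with probability at most $2e^{-E^2\lambda/k}$. If $p_{j,\pi}(\tau)=0$, it is zero almost surely.

There are at most $E(n+1)^k$ choices of $j$, $\bar a$ and $\pi$. All these estimates thus hold except with probability $e^{-\lambda}/20$. They bound the relative error of each nonzero term by $E^2\eta$. Allowing for the change in $c_\pi$, we obtain

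$$|N_j(\bar a)-\iota_j(\tau)-\mu_j(\tau)|\le3E^2\eta\,\mu_j(\tau).\tag{4}$$

*Coupling.* Let $w\notin Z$, and evaluate the network's logits on a local run that satisfies (4). If $\mu(\tau)=0$, the two models give the atom the same probability.

Otherwise $\iota_j(\tau)\le E\le2E^2\eta\,\mu(\tau)$. The logit then differs from $\sum_jw_j\mu_j(\tau)$ by at most $E^3\eta\,\mu(\tau)$. Since (3) fails, it has the sign prescribed by the local model, and magnitude at least

$$\tfrac12E^4\eta\,\mu(\tau)\ge\tfrac14E^3\sqrt{\lambda m}\ge\tfrac14E^3\lambda.$$

Generate each atom in both models from the same uniform random number. The probability that any of these numbers lies within $e^{-E^3\lambda/4}$ of 0 or 1 is at most $2D(n+1)^ke^{-E^3\lambda/4}\le e^{-\lambda}/20$. If none does and (4) holds, the two runs coincide, by induction on the predicates. □

In particular, if $f(\nu)\ne f(\nu+e_i)$ for some $i\in\Lambda$, then all weights in the box that are correct on both inputs lie in $Z$.

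## The Optimal Horizon

We now allow inputs of any arity.

**Definition 5.** An aggregator of Boolean input predicates of positive arity is **balanced** if, for some $\alpha>0$ and all large $n$, it is true on a fraction between $\alpha$ and $1-\alpha$ of the inputs of size $n$.

The majority and the parity of the atoms of a relation are balanced.

**Proposition 6.**
*(a) Every counting aggregator has a network and central weights with $h(\delta)\ge\lfloor\delta^{-2}\ln(1/\delta)\rfloor$ for all $\delta\le1/3$.*
*(b) For a balanced aggregator, every network and every choice of central weights have $h(\delta)=O(\delta^{-2}\ln(1/\delta))$. Moreover, only a fraction $O(\delta^{-1}\sqrt{\lambda/n})$ of the $\delta$-cube is correct on all inputs of size $n$.*

*Proof.* (a) Apply Proposition 4 with $\psi=\mathit{True}$, so $a=n$. The cube is correct whenever $n\le\delta^{-2}\lambda$. If $n+2\ge1/\delta$, this follows from $n\le\delta^{-2}\ln(1/\delta)$. Otherwise it follows from $n<1/\delta$.

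(b) Make the input predicates part of the network, with no WPFs, so that their atoms are fair coins. Apply Proposition 5 with $d=1$, $s=0$, $m=n$ and $\beta=\|w^*\|_\infty+1$. In the local model built there, the input atoms are still independent fair coins, and $Q$ depends only on predicates without arguments. So $Q$ is independent of the input.

For $w\notin Z$, the network's probabilities of $Q$ given that $f$ is true, and given that $f$ is false, therefore differ by $O(1/(\alpha n))$. Correctness on all inputs of size $n$ requires a difference of at least $1/3$. For large $n$, all correct weights in the box thus lie in an $O(\sqrt{\lambda/n})$-thin set. This gives the bound on the fraction. If the whole cube is correct, then $n/\lambda=O(\delta^{-2})$, so $n=O(\delta^{-2}\ln(1/\delta))$. □

The same propositions give sharp answers for some unbalanced aggregators.

**Example 4.** The best horizon for $n_T^2>n_F$ is $\Theta(\delta^{-4}\ln^2(1/\delta))$.

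For the upper bound, the decision changes between $(n_T,n_F)=(t,t^2-1)$ and $(t,t^2)$. Apply Proposition 5 with both values large. If $h(\delta)\ge t+t^2$, it gives $\delta=O(\sqrt{(\ln t)/t})$.

For the construction, use gates $G_1$ and $G_2$ with central logits $nM(n_T^2-2n_F)$ and $nM(n_F-2n_T^2)$. In a clean run, $G_1$ implies $f$ and $G_2$ implies $\neg f$. One of them is true unless $n_F/4\le n_T^2\le4n_F$. When neither is true we have $\sqrt{n/5}\le n_T\le2\sqrt n$. We then use Proposition 4 with $\psi$ selecting the true individuals, which is correct whenever $2\sqrt n\le\delta^{-2}\lambda$.

If $T$ training examples determine the central weights to within $O(T^{-1/2})$, Proposition 6(a) gives a horizon of order $T\ln T$. Bayesian learning with bounded weights cannot exceed this order.

**Proposition 7.** *Fix a network, a balanced aggregator, bounds $\beta\ge1$ and $n_0$, and a standard Gaussian prior on $w$. Take any $T\ge1$ training inputs of size at most $n_0$, each labelled with $Q$ and possibly with hidden atoms. The posterior probability that $\|w\|_\infty\le\beta$ and $w$ is correct on all inputs of size $n$ is $O(\sqrt{T\lambda/n})$.*

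*Proof.* There are finitely many possible examples, and each has a positive, smooth likelihood. On $[-\beta-1,\beta+1]^r$, the logarithm of the posterior density $\phi$ thus has second derivative at least $-cT$ along each axis, for a constant $c$. For $\|w\|_\infty\le\beta$ and $0\le u\le T^{-1/2}$, this gives

$$\phi(w+ue_j)+\phi(w-ue_j)\ge2e^{-c/2}\phi(w).$$

Integrating over $u$ shows that the conditional density of $w_j$, given the other weights, is $O(\sqrt T)$ inside the box. An $\varepsilon$-thin subset of the box therefore has posterior probability $O(\varepsilon\sqrt T)$. Apply this to the thin set in the proof of Proposition 6(b). □

## Beyond Finite Horizons

We return to a unary categorical parent. The bound in Proposition 5 gives no information when $m$ is logarithmic in $n$, or exponential in a small power of $s$. These turn out to be the only exceptions.

**Definition 6.** A count vector is **$C$-separated at $\Lambda$** if $m\ge2^{(s+2)^C}\lambda$. An aggregator is **blind to large counts** if, for some $C$, we have $f(\nu)=f(\nu+e_i)$ whenever $\nu$ is $C$-separated at a set $\Lambda$ containing $i$.

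**Proposition 8.** *For a counting aggregator $f$ of a unary categorical parent, the following are equivalent:*

*(a) Some network and central weights have $h(\delta)=\infty$ for some $\delta>0$.*

*(b) For some network, the weights that are correct on all inputs have positive Lebesgue measure.*

*(c) $f$ is blind to large counts.*

*The implication from (b) to (c) holds for every aggregator of such a parent.*

*Proof.* Clearly (a) implies (b). Under (b), the correct weights fill a fraction $\alpha>0$ of some box $[-\beta,\beta]^r$. If $f(\nu)\ne f(\nu+e_i)$ with $i\in\Lambda$ and $m\ge1$, Proposition 5 gives

$$\alpha\le\frac r{2\beta}\,2^{(s+2)^C}\sqrt{\lambda/m}.$$

Hence $m<2^{(s+2)^{C'}}\lambda$ for a constant $C'$, which proves (c).

Now assume (c). Enlarge $C$ to an integer such that $\sqrt t\ge\ln((2d+1)t)$ for all $t\ge2^{2^{C+1}}$. We first show:

> (∗) Two vectors that are $(C+1)$-separated at $\Lambda$ and agree outside $\Lambda$ have the same value of $f$.

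Put $\kappa=2^{(s+2)^C}$. Each vector has $m\ge\kappa^2$. Lowering its large counts to $m$, one unit at a time, keeps it $C$-separated. A vector whose large counts all equal $t$ or $t+1$, with $t\ge\kappa^2$, is also $C$-separated, because $\kappa\lambda\le\sqrt t\,\ln((2d+1)t)\le t$. The two vectors are thus joined by unit steps that preserve $f$, proving (∗).

Choose an integer $K\ge C+3$ with $2^K\ge d$. Put $b=(s+2)^K$ and $\ell=2^b$. Taking $K$ large ensures, for all $s$, that $\ell\ge6$ and

$$\ell/2^d-s\ge2^{(s+2)^{C+1}}\ln(\ell+2).\tag{5}$$

Given an input with $n$ large, take $\Lambda=\{i:\nu_i\ge\lambda^{1/3}\}$, so $s\le d\lambda^{1/3}$. The network contains a copy of the following construction for every nonempty set of values, and we analyse the copy for $\Lambda$.

Add a coin $O(y,x,x')$, shared by all copies. A *key* is a triple $(y,c_1,c_2)$, with distinct $c_1,c_2\notin S$, such that $O(y,\cdot,\cdot)$ linearly orders $B=S\cup\{c_1,c_2\}$. Since $|B|^2=o(\lambda)$, a key exists with high probability, as in Proposition 3.

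*Case 1: $\nu$ is not $(K+4)$-separated at $\Lambda$.* We order the whole population. Some value $i$ has

$$\lambda^{1/3}\le\nu_i<2^{(s+2)^{K+4}}\lambda.$$

If $\nu_i\le\lambda$, Proposition 3 applies to the individuals with value $i$.

Otherwise, fix a key and add a coin $J(x,\bar v)$ with $\bar v$ of length $K+5$. For $\bar u\in B^{K+5}$, let $Y_{\bar u}$ contain the individuals $x$ with value $i$ that satisfy $J(x,\bar v)$ for all $\bar v\in B^{K+5}$ lexicographically at most $\bar u$. Each step of $\bar u$ multiplies the expected size by a factor in $[0.4,0.6]$. There are at least $2(s+2)^{K+4}$ steps, so the expected size ends below $\lambda$. Some $Y_{\bar u}$ therefore has expected size in $[0.4\lambda,\lambda]$. With high probability its size lies in $[\lambda/5,2\lambda]$, and Proposition 3 applies.

*Case 2: $\nu$ is $(K+4)$-separated at $\Lambda$.* We evaluate $f$ on a smaller input. Here $n\ge\ell^{16}$.

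The network can identify $\Lambda$. With high probability, a value lies outside $\Lambda$ exactly when some $O(y,\cdot,\cdot)$ linearly orders its individuals. One direction follows from the existence of a key. For $i\in\Lambda$ we have $\nu_i\ge\lambda$, so such an order exists with probability at most $n\,\nu_i!\,0.6^{\nu_i^2}=o(1)$.

Add a coin $V(x,c,\bar v)$ with probability $p$, where $\bar v$ has length $K$. For a given key, let $\Delta$ contain the individuals $x$ with $V(x,c_1,\bar v)\ne V(x,c_2,\bar v)$ for all $\bar v\in B^K$. The *code* of such an individual is the $b$-bit string $V(x,c_1,\cdot)$. This is von Neumann's (1951) method of removing bias: each individual receives each code with the same probability $(p(1-p))^b\ge\ell^{-3}$.

Put $\mu=n(p(1-p))^b\ge1$. By Chernoff's bound, the number of individuals with a given code differs from $\mu$ by more than $\mu/(100\ell^3)$ with probability at most $2\exp(-n^{7/16}/30000)$. There are at most $n^3$ choices of $c_1$, $c_2$ and the code. So with high probability, for every key, the lexicographically ordered codes form the $\ell$ classes of a frame.

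Define an input on the codes as follows. For $a\in S$, the code whose only 1 is at position $(a,\dots,a)$ receives the value of $a$. Every other code receives a value determined by its first $d$ bits, through a fixed surjection $\{0,1\}^d\to\Lambda$. This definition is first-order. The resulting count vector agrees with $\nu$ outside $\Lambda$, and is $(C+1)$-separated by (5). By (∗) its value is $f(\nu)$, which Proposition 2 computes.

*The output.* If any candidate from Case 1, in any copy, linearly orders the population, $Q$ uses that order and Proposition 2. Otherwise it identifies $\Lambda$ and asks whether some key yields *True* as in Case 2. In Case 1 the first branch is taken with high probability. In Case 2 either branch is right with high probability. Both statements assume a clean run. Handling small populations and choosing $M$ as in Proposition 4 gives $h(1/3)=\infty$. □

**Example 5.** Consider a counting aggregator $g(n_T)>n_F$, where $g$ is integer-valued and $g(t)\ge t$. It admits an infinite horizon exactly when, for some $c$ and all large $t$,

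$$2^{t/c}\le g(t)\le2^{t^c}.$$

Suppose these bounds hold and $C$ is large. At a vector that is $C$-separated at $\{T\}$ or $\{T,F\}$, the aggregator is true both before and after a large count is increased. At one that is $C$-separated at $\{F\}$, it is false both before and after. So it is blind to large counts.

Conversely, adding a false individual to $(t,g(t)-1)$ changes the decision. Blindness requires that this vector is not $C$-separated at $\{T,F\}$, which gives the lower bound on $g$. Nor can it be $C$-separated at $\{F\}$, which gives the upper bound.

The following table collects our examples. The middle column follows from Proposition 1(a).

| Decision threshold | Horizon of a single RLR | Best horizon of a network |
|---|---|---|
| $n_T>n_F$ | $O(1/\delta)$ | $\Theta(\delta^{-2}\ln(1/\delta))$ |
| $n_T^2>n_F$ | $O(1/\delta)$ | $\Theta(\delta^{-4}\ln^2(1/\delta))$ |
| $2^{n_T}>n_F$ | $O(1/\delta)$ | infinite |
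| $2^{2^{n_T}}>n_F$ | finite | finite |

### Markov Logic Networks

A Markov logic network (MLN) gives a world probability proportional to $\exp(\sum_jw_jN_j)$, where $N_j$ counts the true groundings of formula $j$ (Richardson and Domingos 2006). An idle variable can be written as a conjunct $z=z$. We define the horizon as before, conditioning on the input.

**Proposition 9.** *Every polynomial-time aggregator has an MLN, with hidden predicates and quantifier-free formulae, for which $h(1/3)=\infty$.*

*Proof.* Every isomorphism-invariant NP property is definable in existential second-order logic (Fagin 1974). Applying this to $f$ and $\neg f$ gives a first-order sentence over the input, $Q$ and hidden predicates. Every input extends to a model of it, and every such model has $Q=f(\Pi)$.

Skolemize, and replace the Skolem functions by their graphs $G_1,\dots,G_J$, as in Jaeger (2015). The result requires each $G_j$ to be total, together with a universal sentence $\forall\bar x\,\psi$ that includes their functionality. Let there be $D$ non-input predicates, each of arity at most $k$.

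Give each atom formula $G_j$ weight $M$, with $k$ idle variables. Give $\neg\psi$ weight $-(2J+2)M$, with $2k$ idle variables. For any weights in the cube, all models have the same non-negative log-weight.

Any other world has log-weight lower by at least $Mn^k/2$. If it satisfies $\forall\bar x\,\psi$, it lacks an atom of some $G_j$. If it does not, its log-weight is at most $2JMn^{2k}-(2J+1)Mn^{2k}$. There are at most $2^{Dn^k}$ worlds extending the input, so the error probability is at most $(2^De^{-M/2})^{n^k}$. This is below $1/3$ for large $M$. □

Majority can thus be represented on an open set of weights by an MLN, but only on a set of measure zero by any RLR network. This separation needs no assumption from complexity theory.

## Conclusion

Whether a model can represent a decision threshold and whether it can carry that threshold to larger populations are different questions. With weights known to within $\delta$, the best horizon of an RLR network is $\Theta(\delta^{-2}\ln(1/\delta))$ for every balanced counting aggregator. For counting aggregators of a unary categorical parent, an infinite horizon is possible exactly when the aggregator is blind to large counts. In the remaining cases, a network that is correct at all sizes needs its weights to lie in a set of measure zero, for example through exact ties imposed by the modeller.

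Three questions remain open:

- Which aggregators of relational parents admit an infinite horizon? Proposition 1 answers this only without hidden predicates.
- How small can the arity of a calibrating network be?
- Can training find calibrating weights when the hidden predicates are never observed?

## References

Adam-Day, S.; Iliant, T.-M.; and Ceylan, İ. İ. 2023. Zero-one laws of graph neural networks. In *NeurIPS*.

Barrington, D. A. M.; Immerman, N.; and Straubing, H. 1990. On uniformity within NC¹. *Journal of Computer and System Sciences* 41:274–306.

Chen, Y.; Flum, J.; Liu, M.; and Xun, Z. 2022. On algorithms based on finitely many homomorphism counts. In *MFCS*.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Eickmeyer, K., and Grohe, M. 2011. Randomisation and derandomisation in descriptive complexity theory. *Logical Methods in Computer Science* 7(3).

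Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 43–73.

Grohe, M. 2023. The descriptive complexity of graph neural networks. In *LICS*.

Haber, S.; Hershko, T.; Mirabi, M.; and Shelah, S. 2025. First-order logic with equicardinality in random graphs. In *CSL*, 12:1–12:17.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Jaeger, M. 2015. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming* 15:246–263.

Jaeger, M., and Schulte, O. 2018. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.

Kazemi, S. M.; Buchman, D.; Kersting, K.; Natarajan, S.; and Poole, D. 2014. Relational logistic regression. In *KR*.

Keisler, H. J., and Lotfallah, W. B. 2009. Almost everywhere elimination of probability quantifiers. *Journal of Symbolic Logic* 74:1121–1142.

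Koponen, V. 2020. Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. *Theoretical Computer Science* 848:1–27.

Poole, D.; Buchman, D.; Kazemi, S. M.; Kersting, K.; and Natarajan, S. 2014. Population size extrapolation in relational probabilistic modelling. In *Scalable Uncertainty Management*.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62:107–136.

Shelah, S., and Spencer, J. 1988. Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society* 1:97–115.

von Neumann, J. 1951. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12:36–38.

Weitkämper, F. 2021. Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140.
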